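# PERIODIC FORECAST HORIZON OPTIMALITY NEED NOT IMPLY AVERAGE OPTIMALITY IN ERGODIC NON-HOMOGENEOUS MARKOV TEAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hopp, Bean and Smith showed that periodic forecast horizon (PFH) optimal strategies of a non-homogeneous Markov decision process are average optimal when a coefficient of ergodicity, $a_0$, is less than one. We show that this cannot be extended to two cooperating decision-makers who divide the observation of the state between them. With fixed finite state and action sets, bounded rewards and $a_0$ arbitrarily small, we construct an undiscounted non-homogeneous problem in which every PFH optimal strategy earns nothing, while an average optimal strategy earns one unit per period. The implication is restored, for any number of decision-makers, if the rows of each transition matrix agree entry by entry up to a uniform factor.

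&nbsp;

Infinite horizon problems with time varying data are usually approached through their finite horizon truncations. Hopp, Bean and Smith [1987] call a limit point of finite horizon optima periodic forecast horizon (PFH) optimal. They show by example that such a strategy need not be average optimal. Their main theorem excludes this behavior when each stage has a state that is entered with probability at least $1-a_0>0$, whatever the preceding state and action. A visit to that state separates the future from the past, so the influence of early decisions diminishes geometrically.

This explanation refers only to the transition probabilities. One might therefore expect it to apply when several cooperating decision-makers each see part of the state. We show that it does not. Our main result, Theorem 9, is a two member problem in which the members' current signals together determine the state and $a_0$ is as small as we please. With pooled signals the theorem of Hopp, Bean and Smith applies. With private signals every PFH optimal strategy forgoes the whole of the available average reward.

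For one fully informed decision-maker, the theory has been extended to denumerable state spaces (Bean, Smith and Lasserre [1990]), and average optimality has been studied further by Wachs, Schochetman and Smith [2011]. For one partially informed decision-maker, relative values have been bounded under positivity conditions (Runggaldier and Stettner [1994], Xiong, Chen, Gao and Zhou [2021]) and under a contraction condition (Demirci, Kara and Yüksel [2023]). The last of these covers finite homogeneous problems with sufficiently small $a_0$, whatever the signals. Petrik and Zilberstein [2007] treat average reward teams whose members have independent transitions and observations.

The closest negative results known to us involve a single stream of signals. Kaijser [1975] gave an ergodic chain whose conditional distributions do not forget the initial state, but its matrix has no positive column. Chatterjee, Lurie, Saona and Ziliotto [2026] give a weakly ergodic zero-sum game with public signals and no uniform value. In our example the members have the same objective, no part of the state is hidden from both, and one column of each matrix carries almost all of the probability.

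The obstacle is that the members cannot agree on a time at which the process restarted. We ask them for a consistent record of the past, and prove that a false record is inconsistent with a probability that does not decrease with its length. Three ideas are borrowed. Questioning separated agents comes from multi-prover proofs (Ben-Or, Goldwasser, Kilian and Wigderson [1988]); it was used with finite state verifiers by Feige and Shamir [1992] and in decentralized control by Bernstein, Givan, Immerman and Zilberstein [2002]. The backward spread of a constraint through alternating private information resembles the argument of Rubinstein [1989]. Limits on agreement without communication are due to Witsenhausen [1975] and Ahlswede and Gács [1976].

Section one formulates the team problem. Section two constructs the example. Section three gives a condition under which the implication does hold for teams, and section four discusses what remains open.

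## 1. Problem Formulation

### 1.1 Notation

There are $n$ states and finitely many *members*, all of whom know the data and the initial state. In stage $k=0,1,\ldots$, if the state is $i$, member $m$ receives a signal $y_k^m(i)$. He then selects an action from a finite set. The joint action $a$ gives the common reward $r_k^i(a)$, with $|r_k^i(a)|\le \bar R<\infty$, and leads to state $j$ with probability $p_k^{ij}(a)$. The problem is *jointly observed* if in each stage the members' signals together determine the state.

A policy $x_k$ gives each member's action in stage $k$ as a function of his own signals in stages $0,\ldots,k$. He can therefore also recall his own earlier actions. A strategy is a sequence $x=(x_0,x_1,\ldots)$, and $X$ is the set of all strategies. We write $V(x;N)$ for the expected total reward in stages $0,\ldots,N$. Rewards are not discounted.

For a stochastic matrix $P$ let
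$$c(P)=1-\max_j\min_i p_{ij}.$$
Let $a_0$ be the supremum of $c(P)$ over all stages $k$ and all matrices whose $i$th row is $p_k^{i\cdot}(a_i)$ for some joint action $a_i$. This is the coefficient of Hopp, Bean and Smith for the *pooled problem*, in which one decision-maker sees the state and selects the joint action.

### 1.2 Periodic Forecast Horizon Optimality for Teams

**Definition:** A strategy $x^*$ is *PFH optimal* if there are horizons $N_t\to\infty$ and maximizers $x^*(N_t)$ of $V(\cdot\,;N_t)$ such that, for each $k$, $x_k^*(N_t)=x_k^*$ for all large $t$.

**Definition:** A strategy $x^*$ is *average optimal* if
$$\liminf_{N\to\infty}\{V(x^*;N)-V(x;N)\}/N\ge 0\quad\text{for all }x\in X.$$

Each stage has finitely many policies, so a diagonal argument gives a PFH optimal strategy. In the pooled problem, Theorem 7 of Hopp, Bean and Smith states that PFH optimality implies average optimality whenever $a_0<1$.

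## 2. Persistent Influence

We first construct a chain that forgets its initial state in two steps. We then show that two members who watch it on alternate stages cannot discard its past.

### 2.1 A Weakly Ergodic Chain

Fix $0<\epsilon\le 1/4$. Let $W$ consist of the symbol $0$ and the twenty triples $(i,b,e)$ with $i\in\{1,\ldots,5\}$ and $b,e\in\{0,1\}$. Call $(i,b,0)$ and $(i,b,1)$ *twins*.

The binary words of length five form sixteen complementary pairs. Assign ten of these pairs to the ten pairs of twins, and assign one word of an eleventh pair to $0$. Write $h(u)$ for the word of $u$. Then distinct symbols have distinct words, twins have complementary words, and no symbol has the complement of $h(0)$.

Define a stochastic matrix $Q$ on $W$ by
$$Q(u,0)=1-\epsilon,\qquad Q\big(u,(i,h(u)_i,e)\big)=\epsilon/10\quad(i=1,\ldots,5;\ e=0,1),$$
with all other entries zero. Thus a nonzero symbol discloses one bit of its predecessor's word. Write $u\to v$ if $Q(u,v)>0$. A sequence is a *path* if each term is related in this way to the next.

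Throughout this section $w_0,w_1,\ldots$ is a Markov chain with matrix $Q$ and a fixed initial symbol $w_0$.

**Lemma 1:** The matrix $Q$ has the following properties.

(a) $c(Q)=\epsilon$, and $Q^2$ has identical positive rows. Hence $w_0,w_2,w_4,\ldots$ are independent, and so are $w_1,w_3,w_5,\ldots$. For $k\ge1$, no value of $w_k$ has probability greater than $1-\epsilon$.

(b) For all $u\ne u'$ and all $v'$ there is a $v$ with $u\to v\to v'$ and $u'\not\to v$.

(c) For all $u$ and $v'$ there is a $v$ with $u\to v\to v'$ and $0\to v$.

**Proof:** Let $D_u$ be the uniform distribution on the ten nonzero successors of $u$, and $D$ the uniform distribution on all twenty triples. If $v$ and $\bar v$ are twins, then $(D_v+D_{\bar v})/2=D$. The nonzero successors of any symbol form five pairs of twins. Hence every row of $Q^2$ puts mass $1-\epsilon$ on $0$ and distributes the rest according to $(1-\epsilon)D_0+\epsilon D$. Part (a) follows.

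Every $v'$ is a successor of at least one of any two twins. So for each $i$ we can choose $e$ such that $v=(i,h(u)_i,e)$ satisfies $u\to v\to v'$. For (b), take $i$ with $h(u)_i\ne h(u')_i$. For (c), take $i$ with $h(u)_i=h(0)_i$. ∎

**Definition:** A pair $(U,V)$ of finitely valued random variables is *connected* if the bipartite graph on their possible values, with an edge for each pair of positive probability, is connected.

The next lemma is the hypercontraction property of Ahlswede and Gács [1976]. A proof of the form we need is in the appendix.

**Lemma 2 (Ahlswede and Gács):** If $(U,V)$ is connected, there is a $p\in(1,2)$ such that
$$E[f(U)g(V)]\le \|f(U)\|_p\,\|g(V)\|_p\quad\text{for all }f,g\ge0.$$
If this inequality holds with the same $p$ for independent pairs $(U_1,V_1),\ldots,(U_t,V_t)$, then it holds for $U=(U_1,\ldots,U_t)$ and $V=(V_1,\ldots,V_t)$.

We use it to show that an observer of the even stages and an observer of the odd stages cannot agree on a rare event.

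**Lemma 3:** There is a $\gamma>0$, depending only on $\epsilon$, with the following property. If the event $A$ is determined by finitely many of $w_0,w_2,\ldots$, the event $B$ is determined by finitely many of $w_1,w_3,\ldots$, and both have probability at most $\mu$, then
$$\Pr(A\cap B)\le 2\mu^{1+\gamma}.$$

**Proof:** Let $\mathcal F$ be generated by $w_0,w_4,w_8,\ldots$ and $\mathcal G$ by $w_2,w_6,\ldots$. These are independent by Lemma 1(a).

Conditional on either one, the remaining variables split into independent blocks $(w_{k-1},w_k,w_{k+1})$ with $k$ even. In such a block put $U=w_k$ and $V=(w_{k-1},w_{k+1})$. We claim that this pair is connected, whatever the values of $w_{k-2}$ and $w_{k+2}$.

Let $u$ be a possible value of $U$, with $w_{k-2}\to v_1\to u$. By Lemma 1(c) there is a $v_2$ with $u\to v_2\to w_{k+2}$ and $0\to v_2$. Since also $v_1\to0$, the value $(v_1,v_2)$ of $V$ is adjacent to both $u$ and $0$. This proves the claim.

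Conditional on $\mathcal G$ there is one further block, consisting of $w_1$ alone. We regard it as a connected pair with constant $U$. Only finitely many block distributions occur, so a single $p<2$ serves for all of them in Lemma 2. Put $\gamma=(1/p-1/2)/2$.

Assume $\mu>0$, and split $A$ into
$$A'=A\cap\{\Pr(A\mid\mathcal F)\le\sqrt\mu\},\qquad A''=A\setminus A'.$$
Since $\Pr(A'\mid\mathcal F)\le\sqrt\mu$, Lemma 2 gives
$$\Pr(A'\cap B\mid\mathcal F)\le\{\Pr(A'\mid\mathcal F)\Pr(B\mid\mathcal F)\}^{1/p}\le\mu^{\gamma}\{\Pr(A'\mid\mathcal F)\Pr(B\mid\mathcal F)\}^{1/2}.$$
Taking expectations and applying the Cauchy–Schwarz inequality gives $\Pr(A'\cap B)\le\mu^{1+\gamma}$.

By Markov's inequality, $A''$ lies in an event of $\mathcal F$ of probability at most $\sqrt\mu$. By independence, $\Pr(A''\mid\mathcal G)\le\sqrt\mu$. The same calculation with $\mathcal G$ gives $\Pr(A''\cap B)\le\mu^{1+\gamma}$. ∎

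### 2.2 Records Kept by Two Members

Let member $m\in\{0,1\}$ see the $w_k$ with $k\equiv m$. All congruences between indices are modulo 2.

**Definition:** A *record* of length $T$ is a sequence of $W$-valued random variables $\hat w_1,\ldots,\hat w_T$ with $\hat w_T=w_T$, in which each $\hat w_j$ is a function of finitely many $w_k$ with $k\equiv j$ and of a common finitely valued random variable independent of the chain. The record is *false* on the event that $\hat w_j\ne w_j$ for some $j$.

A single observer can replace everything before the last visit to $0$ by zeros and still present a path. Two observers cannot do anything of this kind.

**Theorem 4:** There is a $K<\infty$, depending only on $\epsilon$, such that every record, of any length, satisfies
$$\Pr(\text{the record is false})\le K\Pr(\text{the record is not a path}).$$

**Proof:** It suffices to prove the inequality for each fixed value of the independent random variable. Let $\eta$ be the probability that the record is not a path. Let $B_m^j$ be the event that $\hat w_l\ne w_l$ for some $l\equiv m$ with $j\le l\le T$. This event is determined by member $m$'s observations. Put
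$$\beta_j=\max\{\Pr(B_0^j),\Pr(B_1^j)\},\qquad \theta=\epsilon^2/100.$$
Then $\beta_T=0$ and $\beta_{j+1}\le\beta_j$.

Fix $j<T$ and $m$. On $B_m^j$, let $J$ be the largest index at which member $m$'s entry is false, so that $j\le J<T$. Condition on all $w_k$ with $k\equiv m$. This fixes $J$, $\hat w_J$, $w_J$ and $w_{J+2}$. The conditional probability that $w_{J+1}=v$ is
$$\frac{Q(w_J,v)\,Q(v,w_{J+2})}{Q^2(w_J,w_{J+2})},$$
which is at least $\theta$ whenever it is positive. By Lemma 1(b), the conditional probability that $\hat w_J\not\to w_{J+1}$ is therefore at least $\theta$.

When this happens, either the record is not a path or the other member's entry $\hat w_{J+1}$ is false. Hence
$$\theta\Pr(B_m^j)\le\eta+\Pr(B_m^j\cap B_{1-m}^{j+1}).$$
The last probability is at most $\beta_{j+1}$. By Lemma 3 it is also at most $2\beta_j^{1+\gamma}$. Maximizing over $m$ gives
$$\theta\beta_j\le\eta+\beta_{j+1},\tag{1}$$
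$$\theta\beta_j\le\eta+2\beta_j^{1+\gamma}.\tag{2}$$

Let $\beta^*=(\theta/4)^{1/\gamma}$, and suppose first that $\eta\le\theta^2\beta^*/3$. We show by backward induction that $\beta_j\le2\eta/\theta$. This holds for $j=T$. If it holds for $j+1$, then (1) gives
$$\beta_j\le3\eta/\theta^2\le\beta^*.$$
Thus $2\beta_j^{1+\gamma}\le\theta\beta_j/2$, and (2) gives $\beta_j\le2\eta/\theta$. The record is therefore false with probability at most $2\beta_1\le4\eta/\theta$.

If instead $\eta>\theta^2\beta^*/3$, then $3\eta/(\theta^2\beta^*)>1$. In both cases $K=4/(\theta^2\beta^*)$ suffices. ∎

Inequality (1) alone would allow the probability of a false entry to grow geometrically as we move back in time. Inequality (2) removes that growth at every step.

Now put $\hat w_0=0$ in front of a record, and suppose that in fact $w_0\ne0$. The words $h(w_0)$ and $h(0)$ differ in some bit, so $\Pr(0\not\to w_1)\ge\epsilon/5$. On this event, either the record is false or $\hat w_0,\ldots,\hat w_T$ is not a path. Theorem 4 then gives, for every $T\ge1$,
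$$\Pr(\hat w_0,\ldots,\hat w_T\text{ is not a path})\ge\eta_0,\qquad\text{where }\eta_0=\frac{\epsilon}{5(K+1)}.\tag{3}$$

**Corollary 5:** There is a jointly observed two member problem with uncontrolled transition matrix $Q$, rewards in $\{-1,0\}$, and finite action sets that grow with the stage, having the following property. From state $0$ some strategy earns $0$ in every stage. From any other initial state, every strategy has expected reward at most $-\eta_0$ in every stage $T\ge1$.

**Proof:** Show $w_k$ to the member $m\equiv k$ and a constant to the other. In stage $T\ge1$, member $m$'s action is a list of entries $\hat w_j$ for $0<j<T$, $j\equiv m$. The reward is $0$ if $0,\hat w_1,\ldots,\hat w_{T-1},w_T$ is a path and $-1$ otherwise. Stage $0$ has reward $0$. If $w_0=0$, true entries earn $0$. Otherwise (3) applies. ∎

### 2.3 Audits with a Fixed Number of Actions

To bound the action sets we have the record read backward, one entry per stage. We also give the members an opportunity to earn a reward by neglecting their observations.

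A *module* has integer parameters $s\ge0$ and $L\ge1$. Put $T_1=s+1$ and $T_{l+1}=2T_l+1$. The stages are $0,\ldots,2T_L$. Identify $W$ with the integers modulo 21, with $0$ as zero. The module is driven by the chain $(w_k)$, by *coins* $\xi_k\in\{0,1\}$ with $\Pr(\xi_k=1)=\epsilon$, and by *masks* $\zeta_k$ uniform on $W$. The chain, the coins and the masks are mutually independent.

The state is $(w_k,z_k,f_k)$, where $z_k\in W\cup\{\emptyset\}$, $f_k\in\{0,1\}$, and $f_k=0$ if $z_k=\emptyset$. There are $903$ states. Member $m$ is *on duty* in the stages $k\equiv m$, and the signals are as follows.

- The member on duty sees $(0,w_k)$ if $f_k=0$, and $(1,w_k+z_k)$ if $f_k=1$.
- The member off duty sees $z_k$.

The module is therefore jointly observed.

Each member chooses an element of $W$ in every stage. Except as provided by the next two rules, $z_k=\emptyset$, $f_k=0$ and the reward is zero.

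*Jobs.* In a stage $k<s$, the member off duty *takes a job* by choosing a nonzero symbol. This earns reward $1$. If $\xi_{k+1}=1$, then $z_{k+1}=\zeta_{k+1}$, whether or not a job was taken. If $\xi_{k+1}=1$ and a job was taken, then also $f_{k+1}=1$.

*Audits.* For each $T\in\{T_1,\ldots,T_L\}$, an audit occupies stages $T,\ldots,2T$. Stage $k$ produces the entry $\hat w_{2T-k}$. This is $w_T$ if $k=T$, it is $0$ if $k=2T$, and otherwise it is the choice of the member on duty. For $T<k\le2T$, if $\xi_k=1$ then $z_k$ is the entry produced in stage $k-1$. The reward in stage $k$ is $-1$ if $z_k\ne\emptyset$ and $\hat w_{2T-k}\not\to z_k$.

These rules define stage dependent rewards and transition probabilities. From any state and under any joint action, the next state is $(0,\emptyset,0)$ with probability at least $(1-\epsilon)^2$.

The rules give the members no way to communicate. A job affects only the next signal of the member who took it. An entry stored in $z_k$ is shown only to the member who was on duty when it was produced. Thus:

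$(*)$ Each signal of member $m$ is a function of his own earlier choices, the $w_j$ with $j\equiv m$, and the coins and masks.

**Lemma 6:** Under any strategy, the entries $\hat w_1,\ldots,\hat w_T$ of an audit form a record. The expected reward of the audit is at most
$$-\epsilon\Pr(\hat w_0,\ldots,\hat w_T\text{ is not a path}).$$

**Proof:** The first statement follows from $(*)$ by induction on the stage. For $T<k\le2T$, the coin $\xi_k$ affects no earlier signal, and the member on duty in stage $k$ sees only $(0,w_k)$. So $\xi_k$ is independent of the pair of entries produced in stages $k-1$ and $k$. The expected reward of the audit is therefore
$$-\epsilon\sum_{j=1}^T\Pr(\hat w_{j-1}\not\to\hat w_j),$$
and the union bound completes the proof. ∎

**Corollary 7:** There is a jointly observed two member problem with $903$ states, $21$ actions per member, $\bar R=1$ and $a_0\le2\epsilon$ in which the optimal horizon $N$ values from two initial states differ by at least $\epsilon\eta_0(\log_2(N+2)-2)$ for every $N$.

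**Proof:** Take $s=0$ and continue the audits forever. Audit $l$ ends in stage $2^{l+1}-2$. From $(0,\emptyset,0)$ true entries earn zero. From $(u,\emptyset,0)$ with $u\ne0$, each completed audit costs at least $\epsilon\eta_0$ by Lemma 6 and (3), and no reward is positive. ∎

Enough audits will outweigh all of the jobs.

**Lemma 8:** Let $w_0=0$ and $L>2Ks/\epsilon^3$. The maximum expected reward of the module is zero. Under any strategy that attains it, the reward in every stage is zero with probability one.

**Proof:** Taking no jobs and making true entries earns zero. Consider any strategy. Let $H_m$ be the event that member $m$ takes some job, and let $H=H_0\cup H_1$. Fix an audit, beginning in stage $T$.

Consider the event that member $m$ takes his first job in stage $k$ and $\xi_{k+1}=1$. He is on duty in stage $k+1$, and so does not see the mask $\zeta_{k+1}$. The event, and on it all of his choices, are determined by the following list:

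- the sum $w_{k+1}+\zeta_{k+1}$;
- the $w_j$ with $j\equiv m$ and $j\ne k+1$;
- all coins, and all masks other than $\zeta_{k+1}$.

By Lemma 1(a) and the uniformity of $\zeta_{k+1}$, this list is independent of $w_{k+1}$. Since $1\le k+1\le s<T$, the entry $\hat w_{k+1}$ is one of his choices. By Lemma 1(a) it is false with conditional probability at least $\epsilon$.

The coin $\xi_{k+1}$ is independent of his choices through stage $k$. Summing over $k$, the record is false with probability at least $\epsilon^2\Pr(H_m)$. For one of the two members this is at least $\epsilon^2\Pr(H)/2$.

By Theorem 4 and Lemma 6, each audit costs at least $\epsilon^3\Pr(H)/(2K)$. Jobs earn at most $s\Pr(H)$. The expected reward of the module is therefore at most
$$\Big(s-\frac{L\epsilon^3}{2K}\Big)\Pr(H)\le0.$$
A strategy that earns zero must have $\Pr(H)=0$. Its rewards are then nonpositive with total expectation zero, so all of them vanish. ∎

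### 2.4 Failure of Average Optimality

We now overlap modules so that a job is offered in every stage.

**Theorem 9:** For every $\bar a\in(0,1)$ there is a jointly observed, undiscounted, non-homogeneous two member problem with $903^2$ states, $21^2$ actions per member, rewards in $\{-1,0,1\}$ and $a_0\le\bar a$, such that:

(a) every PFH optimal strategy $x^*$ has $V(x^*;N)=0$ for all $N$;

(b) there is an average optimal strategy $\bar x$, and $V(\bar x;N)/N\to1$.

In particular, no PFH optimal strategy is average optimal.

**Proof:** Let $\epsilon=\bar a/4$ and $s_1=1$. Given $s_j$, let module $j$ have parameters $s_j$ and $L_j=\lfloor2Ks_j/\epsilon^3\rfloor+1$. Let $s_{j+1}$ be the number of its stages after the first $s_j$. Then $s_{j+1}>s_j$.

Divide time into consecutive intervals $I_1,I_2,\ldots$ of lengths $s_1,s_2,\ldots$. Module $j$ runs during $I_j\cup I_{j+1}$, with its stages counted from the beginning of $I_j$. Its jobs fill $I_j$ and its audits lie in $I_{j+1}$. Different modules are driven by independent random variables.

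The state has two components. The first carries the odd numbered modules. The second rests at $(0,\emptyset,0)$ during $I_1$ and then carries the even numbered modules. A component is set to $(0,\emptyset,0)$ at the start of each of its modules. Each member receives a signal from, and chooses a symbol for, each component. The rewards of the components are added.

In every stage one job is offered and at most one audit is in progress, so rewards lie in $\{-1,0,1\}$. Both components move to $(0,\emptyset,0)$ with probability at least $(1-\epsilon)^4$. Hence $a_0\le4\epsilon=\bar a$.

To prove (a), fix a horizon $N'$, a strategy and a module. Condition on the random variables that drive all other modules through stage $N'$. By $(*)$, a member's signals from those modules become functions of his own earlier choices. His choices in the given module are then functions of his signals in that module alone. So the module's conditional expected reward through stage $N'$ is at most its maximum in isolation.

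Treating the modules separately attains all of these maxima at once. Any maximizer $x^*(N')$ must therefore attain each of them, under every conditioning of positive probability. By Lemma 8, it earns zero in every stage of every module that ends by stage $N'$.

Now let $x^*$ be PFH optimal and fix $N$. For large $t$, the strategy $x^*(N_t)$ agrees with $x^*$ through stage $N$, and every module begun by stage $N$ has ended by stage $N_t$. Thus $V(x^*;N)=0$.

For (b), let $\bar x$ take every job and choose $0$ for every audit entry. Each audit then presents $0,\ldots,0,w_T$ and costs at most one. The audits occupy disjoint intervals whose lengths tend to infinity, so only $o(N)$ of them begin by stage $N$. Hence $V(\bar x;N)\ge N+1-o(N)$. No strategy earns more than $N+1$, which proves (b). ∎

In the pooled problem the decision-maker subtracts the masks, takes every job and makes true entries. This earns one unit in every stage and is optimal for all horizons. The failure in Theorem 9 is thus due entirely to the division of information.

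## 3. A Condition for Average Optimality in Teams

The example depends on transitions that are possible from one state and impossible from another. The coefficient $c(\cdot)$ does not exclude these, however small it is. A ratio condition, of the kind measured by Birkhoff's coefficient of ergodicity (see Seneta [1981]), does exclude them. Runggaldier and Stettner [1994] use such a condition for one partially informed decision-maker. It also suffices for teams, whether or not they are jointly observed.

**Theorem 10:** Suppose there is a $\kappa\in(0,1]$ such that
$$p_k^{ij}(a)\ge\kappa\,p_k^{lj}(a)\quad\text{for all }k,\ a,\ i,\ l,\ j.$$
Then, for any number of members and any signals, every PFH optimal strategy $x^*$ satisfies
$$V(x;N)-V(x^*;N)\le2\bar R/\kappa\quad\text{for all }x\in X\text{ and all }N.$$
In particular, PFH optimality implies average optimality.

**Proof:** After an affine change of rewards we may assume that they lie in $[0,1]$ and prove the bound $1/\kappa$. Fix a horizon $N'$. A *plan from stage $k$* prescribes each member's actions in stages $k,\ldots,N'$ as functions of his signals from stage $k$ on. Let $v_k(\pi,i)$ be the expected reward of plan $\pi$ from state $i$, and put
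$$\overline M_k=\max_\pi\max_i v_k(\pi,i),\qquad \underline M_k=\max_\pi\min_i v_k(\pi,i).$$
Both are zero for $k=N'+1$. Since rewards are nonnegative, $\underline M_k\ge\underline M_{k+1}$.

Let $\pi$ and state $l$ attain $\overline M_k$. We may alter $\pi$ so that each member behaves as if his stage $k$ signal were $y_k^m(l)$. It then consists of a fixed joint action $a$ followed by a fixed plan $\pi'$ from stage $k+1$. Put
$$g_j=\overline M_{k+1}-v_{k+1}(\pi',j)\ge0,\qquad d_k=1+\overline M_{k+1}-\overline M_k.$$
Evaluating $\pi$ at $l$ gives $\sum_jp_k^{lj}(a)g_j\le d_k$. By hypothesis, $\sum_jp_k^{ij}(a)g_j\le d_k/\kappa$ for every $i$. Evaluating $\pi$ at $i$ now gives
$$\underline M_k\ge\overline M_{k+1}-d_k/\kappa=\overline M_k-1-d_k(1/\kappa-1).\tag{4}$$

Given $k\le N'$, let $q\ge k$ be the first stage with $\overline M_{q+1}\le\overline M_q$. Such a $q\le N'$ exists because $\overline M_{N'+1}=0$. Then $\overline M_q\ge\overline M_k$ and $d_q\le1$. By (4),
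$$\underline M_k\ge\underline M_q\ge\overline M_q-1/\kappa\ge\overline M_k-1/\kappa.\tag{5}$$

Let $N<N'$. Conditional on the states through stage $N$, the continuation of any strategy is a plan, and so earns at most $\overline M_{N+1}$. On the other hand, any $x$ can be followed after stage $N$ by a plan that earns at least $\underline M_{N+1}$. Hence
$$V(x^*(N');N)+\overline M_{N+1}\ge V(x^*(N');N')\ge V(x;N)+\underline M_{N+1}.$$
Take $N'=N_t$ so large that $x^*(N_t)$ agrees with $x^*$ through stage $N$, and apply (5). ∎

The hypothesis holds, for example, when all transition probabilities have a common positive lower bound.

## 4. Extensions and Conclusions

For one fully informed decision-maker, $a_0<1$ makes PFH optimal strategies average optimal. For two decision-makers with private information no positive bound on $a_0$ does so, even when together they see the state. A uniform bound on the ratios between rows does, for teams of any size.

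Corollary 5 marks two further limits. First, if rewards are discounted by $\alpha$, stage $N\ge1$ of that problem contributes at least $\eta_0\alpha^N$ to the difference in value between state $0$ and any other initial state. The factor $(\alpha a_0)^N$ of the single decision-maker theory is lost. Second, $Q^2$ has identical positive rows. So, with action sets allowed to grow, the bound (5) has no analogue when the ratio condition is imposed only on products of two consecutive matrices.

Our constants are far from practical, since the intervals in Theorem 9 grow like a tower of exponentials. The example also uses non-homogeneous data, and we have not settled whether PFH optimality implies average optimality for homogeneous teams with $a_0<1$. Finally, differences in optimal value can grow linearly in the horizon when action sets grow (Corollary 5), and at least logarithmically when they are fixed (Corollary 7). The fastest possible growth with fixed action sets remains open.

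## APPENDIX

We prove Lemma 2. Since $(U,V)$ is connected, a function of $U$ can equal a function of $V$ with probability one only if both are constant. By the Cauchy–Schwarz inequality and compactness, there is a $\lambda\in[0,1)$ such that
$$E[\phi(U)\psi(V)]\le\lambda\|\phi\|_2\|\psi\|_2$$
for all $\phi$ and $\psi$ of mean zero.

Suppose that no $p<2$ works. Take $p_t\uparrow2$ and nonnegative functions $f_t,g_t$ that violate the inequality for $p_t$, scaled to have mean one. Along a subsequence they converge to $f,g$ with $E[fg]\ge\|f\|_2\|g\|_2$. Equality in the Cauchy–Schwarz inequality and connectedness force $f=g=1$.

Write $f_t=1+\phi_t$ and $g_t=1+\psi_t$, where $\phi_t$ and $\psi_t$ have mean zero and tend to zero. Put $S_t=E\phi_t^2+E\psi_t^2$. Taylor's theorem gives
$$\|f_t\|_{p_t}\|g_t\|_{p_t}=1+\big(\tfrac12+o(1)\big)S_t,$$
whereas
$$E[f_tg_t]=1+E[\phi_t\psi_t]\le1+\tfrac{\lambda}{2}S_t.$$
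So the inequality holds for large $t$ in the subsequence, a contradiction.

For independent pairs, write $U=(U_1,U')$ and $V=(V_1,V')$, and put
$$F(u')=\|f(U_1,u')\|_p,\qquad G(v')=\|g(V_1,v')\|_p.$$
Conditioning on $(U',V')$ and then using induction on the number of pairs gives
$$E[f(U)g(V)]\le E[F(U')G(V')]\le\|F(U')\|_p\|G(V')\|_p=\|f(U)\|_p\|g(V)\|_p.\ ∎$$
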